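# Backlog-Proportional Autoscaling Is Competitive on Every Linear Dataflow with Concave Capacities and 1+ε Speed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autoscaler for stream processing must provision the operators of a dataflow without knowing the future load or how capacity responds to resources. We show that it can compete with the clairvoyant optimum without learning either. We use a slotted fluid model with fixed linear routing, concave nondecreasing capacities and free reconfiguration. The rule we analyze gives each operator resources equal to its own backlog. On operators that are $1+\varepsilon$ times faster, its resource cost plus latency is within a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ of the optimum. This holds for every load sequence, and the factor is independent of the dataflow and the capacity functions. The bound is tight for this rule up to the logarithm, and without extra speed no online controller has a uniformly bounded ratio. Under a hard budget, sharing in proportion to backlogs attains the same order of ratio for latency, against schedules whose budget is smaller by a factor polynomial in $1/\varepsilon$. We also show that no size-independent ratio is possible once synchronizing joins are allowed.

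**CCS CONCEPTS:** Theory of computation → Online algorithms.

**KEYWORDS:** elastic stream processing, autoscaling, speed scaling, queueing networks, competitive analysis

## 1 INTRODUCTION

Stream processors such as Flink and Storm run in clouds where resources can be acquired and released on demand. An operator with too few resources builds up a backlog, and one with too many wastes money. Liu, Xu and Lau [14] asked for an autoscaler that manages this trade-off with a provable guarantee under sharply changing load. Their scheme, *Dragster*, learns a capacity model for each operator and tracks a target capacity in each time slot. Its stated guarantee is $\tilde O(\sqrt T)$ regret and constraint violation over $T$ slots, provided that the per-slot optima have bounded total variation.

That condition excludes loads that keep moving the optimum. Matching the load slot by slot can also be very expensive. If $x$ units of resource process $\sqrt x$ tuples, clearing a burst of $n$ tuples at once costs $n^2$. Spreading it over $\sqrt n$ slots costs $O(n^{3/2})$ in resources and waiting together.

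We therefore compete with the best *schedule*, chosen with full knowledge of the capacities and of an arbitrary future load. There are three obstacles. First, a small lag at one operator changes the timing of everything downstream, so losses can compound with depth. Second, an offline schedule can interleave streams to fill a shared operator exactly, and a slight delay makes them collide. Third, an operator may have a hard throughput limit, so a backlog cannot always be removed by spending more.

We show that a local rule overcomes all three. *Backlog-proportional scaling* (BPS) gives each operator resources proportional to the content of its own buffer. Our model has divisible tuples, time slots, fixed linear routing and no charge for reconfiguration. Unless stated otherwise, capacities are concave and nondecreasing, and the online operators are $1+\varepsilon$ times faster than the offline ones, with $0<\varepsilon\le1$. Put

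$$\kappa=\frac{19}{\varepsilon}\ln\frac6\varepsilon .$$

- **Elastic resources (Theorem 1).** BPS is $2(1+\kappa)$-competitive for resource cost plus latency, on every network and every load. On an acyclic network, its throughput regret is bounded uniformly in time against any schedule with bounded output rate and bounded cost per tuple.
- **Variations (Corollaries 1 and 2).** For capacities proportional to $x^{1/\alpha}$, $\alpha\ge1$, the ratio is $O(\alpha\log(2\alpha))$ with no extra speed. If slots can be time-shared, a variant handles unknown nondecreasing capacities that are not concave. It loses a factor logarithmic in the maximum parallelism.
- **Hard budget (Theorem 2).** Sharing a budget $B$ in proportion to backlogs is $O(\kappa)$-competitive for latency against schedules with budget $B/K$, where $K=O(\kappa/\varepsilon^2)$.
- **Limits (Theorem 3).** With elastic resources, the worst-case ratio is $\Omega(1/\varepsilon)$ for BPS and $\Omega(1/\sqrt\varepsilon)$ for every online controller. One synchronizing join with $W+1$ inputs forces a ratio of $\Omega(\sqrt W)$.

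The proof builds a different comparison schedule for each time at which the backlog is measured. This lets the extra speed be spent once for the whole network, instead of once per hop.

Section 2 discusses earlier work and Section 3 outlines the controller. Section 4 gives the model, Section 5 the upper bounds and Section 6 the lower bounds. Section 7 concludes.

## 2 RELATED WORK

Stream autoscalers include the rule-based *Dhalion* [8], the rate-based *DS2* [10] and the learning-based *Dragster* [14]. None of these papers gives a competitive ratio under arbitrary load. We take the problem from [14], but the models differ. That paper allows noisy Gaussian-process capacities and nonlinear throughput functions, whereas we track the actual buffers and place no restriction on the load.

The rule we analyze comes from speed scaling, where power plays the role of resources. Setting power proportional to queue length goes back to Albers and Fujiwara [1]. On one server it is constant-competitive for flow time plus energy with arbitrary power functions [3], and the ratio can be made 2 [2]. Gupta, Krishnaswamy and Pruhs [9] obtain $O(1/\varepsilon)$ at speed $1+\varepsilon$ on heterogeneous parallel servers. Chen, Im and Petety [6] treat more general constraints on processing rates. In these models a job does not pass through a sequence of queues.

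The closest work concerns networks. Vaze and Nair [16] give a constant-competitive algorithm for unit jobs on a line of identical servers. It coordinates all the speeds, and its ratio depends on the power function. They also consider running the single-server rule independently at each server, and do not expect a constant ratio from it [16, Remark 2]. For acyclic networks with a choice of routes, their ratios depend on the power functions and on path diversity [17]. Khanna [12] obtains network-independent ratios in a stochastic setting. These papers use indivisible jobs, so our fluid results do not formally contain theirs. We know of no earlier bound for adversarial load that is independent of both the network and the capacity functions.

For a fixed budget, equal sharing among independent jobs is competitive given extra speed [7], and it has also been analyzed under a total power constraint [18]. Queue-proportional and proportionally fair policies are known to stabilize stochastic networks [4, 19]. Stability does not bound latency relative to the offline optimum.

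Our proofs borrow three general ideas: monotonicity of departures in queueing networks (see [15]), spreading traffic in time to avoid collisions, as with the random delays of [13], and good-$\lambda$ inequalities [5].

## 3 SYSTEM OVERVIEW OF BPS

BPS needs one measurement from each operator, the size of its input buffer. At the start of a slot, the operator multiplies this number by a fixed gain and requests that amount of resources. It stores no history, fits no capacity model and does not communicate with other operators.

Under a hard budget, the requests are rescaled to add up to the budget. This takes one global sum per slot. Our evaluation is mathematical, and we report no implementation.

## 4 OPTIMIZATION FRAMEWORK UNDER BPS

### 4.1 Modeling a Linear Dataflow

There are $M$ operators. A fraction $P_{ij}\ge0$ of what operator $i$ processes is sent to operator $j$. The remaining fraction $e_i=1-\sum_jP_{ij}\ge0$ leaves the network. Merges, splits and cycles are all allowed.

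In slot $t\in\{1,\dots,T\}$, an arbitrary external load $a_i(t)\ge0$ enters the buffer of operator $i$. Let $Q_i(t)$ be the buffer content, including this load, and let $v_i(t)\in[0,Q_i(t)]$ be the amount processed. Then $Q_i(1)=a_i(1)$ and

$$Q_i(t+1)=Q_i(t)-v_i(t)+\sum_jP_{ji}v_j(t)+a_i(t+1).\tag{1}$$

The total backlog is $q(t)=\sum_iQ_i(t)$, with $q(0)=0$.

Operators that multiply or broadcast tuples are covered by weighting. Suppose a tuple at $i$ produces $k_{ij}$ tuples at $j$. Choose holding weights $w_i>0$ with $w_i\ge\sum_jk_{ij}w_j$, which is always possible on an acyclic graph. Measuring buffers in weighted units gives (1) with $P_{ij}=k_{ij}w_j/w_i$. One natural weight is the number of final results that a tuple at $i$ generates. With that choice, $q(t)$ is the number of results still owed.

### 4.2 Resource Allocation Problem with Buffers

Given $x$ units of resource, operator $i$ can process $y_i(x)$ tuples in a slot. One unit of resource is the amount that costs as much as holding one tuple. An *offline schedule* chooses $x_i^*(t)\ge0$ and

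$$0\le v_i^*(t)\le\min\{Q_i^*(t),\,y_i(x_i^*(t))\},$$

with buffers that follow (1) under the same load. Stars always refer to such a schedule.

We measure performance by

$$\mathrm{Lat}=\sum_{t\le T}q(t),\qquad \mathrm{Res}=\sum_{t\le T}\sum_ix_i(t),\qquad \mathrm{Cost}=\mathrm{Lat}+\mathrm{Res}.$$

Here $\mathrm{Lat}$ is the total time that tuples spend in the system. The *elastic problem* minimizes $\mathrm{Cost}$. The *budgeted problem* minimizes $\mathrm{Lat}$ subject to $\sum_ix_i(t)\le B$ in every slot. The throughput regret is the shortfall in cumulative output:

$$\mathrm{Reg}_t=\sum_{s<t}\sum_ie_i\big(v_i^*(s)-v_i(s)\big)=q(t)-q^*(t).$$

## 5 ALGORITHM DESIGN AND ANALYSIS OF BPS

### 5.1 Algorithm Design

**Algorithm 1** (BPS). In each slot $t$, each operator $i$ does the following.

1. Read $Q_i(t)$.
2. In the elastic problem, set $x_i(t)=\theta Q_i(t)$, where $\theta>0$ is a fixed gain. In the budgeted problem, set $x_i(t)=BQ_i(t)/q(t)$, or $0$ if $q(t)=0$.
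3. Process as many tuples as these resources allow.

### 5.2 Performance Analysis

**Assumption 1.** Each $y_i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $y_i(0)=0$.

**Assumption 2.** For some $\varepsilon\in(0,1]$, the capacity available to the online controller is $(1+\varepsilon)y_i$.

Assumption 1 includes linear scaling, Amdahl's law and hard throughput limits. Assumption 2 is speed augmentation [11]. Equivalently, both sides use the same operators, and the offline schedule keeps utilization at most $1/(1+\varepsilon)$. It plays a role similar to Slater's condition in [14]. BPS does not need to know $\varepsilon$.

**Theorem 1.** *Under Assumptions 1 and 2, for every linear dataflow, load, horizon and offline schedule, elastic BPS satisfies*

$$\mathrm{Lat}\le(1+\kappa)\,\mathrm{Lat}^*+\frac\kappa\theta\,\mathrm{Res}^*,\qquad \mathrm{Res}=\theta\,\mathrm{Lat}.\tag{2}$$

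*In particular, $\theta=1$ gives $\mathrm{Cost}\le2(1+\kappa)\,\mathrm{Cost}^*$.*

*Suppose in addition that the graph is acyclic with at most $d$ operators on a path, and that $\sum_ie_iv_i^*(t)\le u$ and $x_i^*(t)\le c\,v_i^*(t)$ for all $i,t$. Then $\mathrm{Reg}_t\le\kappa ud(1+c/\theta)$ for every $t$.*

The proof uses a decomposition of the offline schedule and two lemmas.

#### 5.2.1 Histories of the offline schedule

Label the offline fluid by its past. In slot $s$, operator $i$ processes the same fraction $v_i^*(s)/Q_i^*(s)$ of every labeled portion in its buffer. Each processed portion is then split according to row $i$ of $P$.

A *history* is a sequence

$$\pi=\big(s_0;(i_1,s_1),\dots,(i_\ell,s_\ell)\big),\qquad \ell\ge1,\quad s_0\le s_1<\dots<s_\ell\le T.$$

Its mass $m_\pi$ is the amount of fluid that enters at $i_1$ in slot $s_0$ and whose first $\ell$ processing steps are the listed ones. We consider only histories of positive mass. Write $(i_\pi,s_\pi)$ for the last step and $\ell_\pi$ for the number of steps, and put

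$$c_\pi=\sum_{j=1}^{\ell_\pi}\frac{x^*_{i_j}(s_j)}{v^*_{i_j}(s_j)},\qquad \mu_\pi=e_{i_\pi}m_\pi .$$

Thus $c_\pi$ is the resource spent per unit of this fluid, and $\mu_\pi$ is the mass that leaves the network right after $\pi$. For an interval $J$ of slots, let $\Pi(J)$ be the set of histories with $s_0,s_\pi\in J$.

The construction gives three facts.

- **(H1)** The histories with last step $(i,s)$ have total mass $v_i^*(s)$.
- **(H2)** The extensions of $\pi$ by one step at operator $i$ have total mass at most $P_{i_\pi i}\,m_\pi$. The one-step histories entering $i$ in slot $s$ have total mass at most $a_i(s)$.
- **(H3)** For every interval $J$,
$$\sum_{\pi\in\Pi(J)}\mu_\pi\ell_\pi\le\sum_{s\in J}q^*(s),\qquad \sum_{\pi\in\Pi(J)}\mu_\pi c_\pi\le\sum_{s\in J}\sum_ix_i^*(s).$$

For (H3), note that the portions of fluid counted by the $\mu_\pi$ are disjoint. Those whose history contains the step $(i,s)$ therefore have total mass at most $v_i^*(s)\le Q_i^*(s)$.

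#### 5.2.2 A cutoff function

Put $\delta=\varepsilon/5$ and $\gamma=2(1+\delta^2)/\delta$, and define

$$\chi(z)=\begin{cases}\dfrac{(1+\delta)z^2}{z+\delta},&0\le z\le1,\\[2mm]1,&z\ge1,\end{cases}\qquad\qquad \phi(z)=\chi(\gamma z).$$

**Lemma 1.**

*(a) $\chi$ is nondecreasing and $(1+\delta)$-Lipschitz, and $\chi(z+z')\le2\chi(z)+2\chi(z')$.*

*(b) If $h\ge1$, $\eta\ge0$ and $2h\eta\le b\le z$, then $\chi(z)-\chi(z-b)\ge h\,[\chi(z)-\chi(z-\eta)]$.*

*(c) $\sum_{L=1}^\infty\phi(H/L)\le\kappa H$ for every $H\ge0$.*

*Proof.* On $[0,1]$, the derivative $\chi'(z)=(1+\delta)\big(1-\delta^2/(z+\delta)^2\big)$ is nonnegative, increasing, concave and at most $1+\delta$. This gives the first two claims of (a). The third is trivial if $\max(z,z')\ge1$. Otherwise,

$$\chi(z+z')\le\frac{(1+\delta)(2z^2+2z'^2)}{z+z'+\delta}\le2\chi(z)+2\chi(z').$$

For (b), first let $z\le1$. The properties of $\chi'$ give

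$$\chi(z)-\chi(z-b)\ge\tfrac b2\chi'(z)\ge h\eta\,\chi'(z)\ge h\,[\chi(z)-\chi(z-\eta)].$$

Now let $z=1+\xi$ with $\xi>0$. If $\eta\le\xi$, the right side of (b) is zero. Otherwise apply the first case to the triple $(1,b-\xi,\eta-\xi)$, which satisfies $2h(\eta-\xi)\le b-\xi\le1$.

For (c), the terms are nonincreasing in $L$, so the sum is at most

$$\int_0^\infty\chi(\gamma H/L)\,dL=\gamma H\int_0^\infty\frac{\chi(z)}{z^2}\,dz=\gamma H\big(1+(1+\delta)\ln(1+1/\delta)\big).$$

Here $\gamma\le10.4/\varepsilon$, and the last factor is at most $1.8\ln(6/\varepsilon)$. ∎

#### 5.2.3 The backlog at a single time

Fix $\theta>0$ and let

$$F_i(z)=\min\{z,\,(1+\varepsilon)y_i(\theta z)\}.$$

This function is concave and nondecreasing with $0\le F_i(z)\le z$, so it is 1-Lipschitz. For any trajectory of (1), call slot $s$ *$\theta$-good* if $v_i(s)\ge F_i(Q_i(s))$ for all $i$, and *bad* otherwise. Under elastic BPS every slot is good. Bad slots will be needed for the budgeted problem.

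**Lemma 2.** *Let Assumption 1 hold and let $1\le t_1\le t\le T$. Suppose that, for every $r\in[t_1,t)$, the number of bad slots in $[r,t)$ is at most $\delta^2$ times the number of good slots there. Then*

$$q(t)\le q(t_1-1)+q^*(t)+\sum_{\pi\in\Pi([t_1,t))}\mu_\pi\,\phi\!\left(\frac{\ell_\pi+c_\pi/\theta}{t-s_\pi}\right).\tag{3}$$

The idea is that BPS spends $x$ at an operator only when it holds $x/\theta$ tuples there, and it stays ahead of every schedule obeying this restriction. We turn the offline schedule into one that obeys it by holding each tuple for a time proportional to its cost. Unequal holding times could cause collisions downstream. To prevent them, we spread the work of slot $r$ over about $\delta(t-r)$ slots. This width is the same at every operator, so the loss in speed does not accumulate along a path.

*Proof.* **First, we define the spreading.** Let $\tau(s)$ be the number of good slots in $[s,t)$. For $r\in[t_1,t)$, the hypothesis gives

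$$t-r\le(1+\delta^2)\,\tau(r),\tag{4}$$

so $\tau(r)\ge1$. For such $r$, for $s\in[t_1,t]$ and for $H\ge0$, put

$$\rho(r,s)=\min\left\{1,\frac{(\tau(r)-\tau(s))^+}{\delta\,\tau(r)}\right\},\qquad \psi(r,H,s)=1-\chi\!\left(1-\rho(r,s)+\frac{2H}{\delta\,\tau(r)}\right).$$

Then $\psi\in[0,1]$, and $\psi=0$ for $s\le r$. Since $\tau$ is nonincreasing, $\psi$ is nondecreasing in $s$ and nonincreasing in both $r$ and $H$.

For $s<t$, let $\eta(r,s)=\rho(r,s+1)-\rho(r,s)$. We have $0\le\eta(r,s)\le1/(\delta\tau(r))$, and $\eta(r,s)=0$ if $s$ is bad or $r>s$. We claim that

$$\sum_{r\in[t_1,t)}\eta(r,s)\le\frac{1+\delta}{1-\delta}.\tag{5}$$

Let $s$ be good, and put $L=\tau(s)$ and $U=\delta L/(1-\delta)$. For $r\le s$, write $j=\tau(r)-L\ge0$. Since $\delta\tau(r)-j=(1-\delta)(U-j)$,

$$\eta(r,s)=\frac{\min\{1,(\delta\tau(r)-j)^+\}}{\delta\tau(r)}\le\frac{\min\{1,(U-j)^+\}}{\delta L}.$$

Distinct good slots $r$ have distinct integers $j$, so together they contribute at most $U/(\delta L)=1/(1-\delta)$. If any bad slot contributes, the earliest such slot $r_0$ has $\tau(r_0)<L+U=L/(1-\delta)$. By the hypothesis at $r_0$, at most $\delta^2L/(1-\delta)$ bad slots contribute, each at most $1/(\delta L)$. This proves (5).

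**Second, we build the comparison schedule.** Write $\Pi=\Pi([t_1,t))$, and let $\Pi_i$ consist of its histories with $i_\pi=i$. Put

$$H_\pi=\ell_\pi+\frac{c_\pi}\theta,\qquad h_\pi=1+\frac{x^*_{i_\pi}(s_\pi)}{\theta\,v^*_{i_\pi}(s_\pi)},$$

so that $h_\pi$ is the contribution of the last step to $H_\pi$. With $A_i(s)=\sum_{r=t_1}^sa_i(r)$, define cumulative departures and buffers by

$$\hat D_i(s)=\sum_{\pi\in\Pi_i}m_\pi\,\psi(s_\pi,H_\pi,s),\qquad \hat Q_i(s)=A_i(s)+\sum_jP_{ji}\hat D_j(s)-\hat D_i(s).$$

Note that $\hat D_i(t_1)=0$. Fix $i$ and $s\in[t_1,t)$, and let

$$\Delta_\pi=\psi(s_\pi,H_\pi,s+1)-\psi(s_\pi,H_\pi,s),\qquad \hat v_i(s)=\sum_{\pi\in\Pi_i}m_\pi\Delta_\pi .$$

By Lemma 1(a), $0\le\Delta_\pi\le(1+\delta)\eta(s_\pi,s)$. In particular, $\hat v_i(s)=0$ if $s$ is bad.

**Third, we show that**

$$\hat Q_i(s)\ge0\quad\text{and}\quad\hat v_i(s)\le F_i(\hat Q_i(s)).\tag{6}$$

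Suppose $\pi\in\Pi_i$ has at least two steps. Deleting the last one gives a history $\pi'\in\Pi$ with $s_{\pi'}<s_\pi$ and $H_{\pi'}=H_\pi-h_\pi$. Hence

$$\psi(s_\pi,H_\pi-h_\pi,s)\le\psi(s_{\pi'},H_{\pi'},s).$$

If $\pi$ has one step, the left side is at most 1, and it vanishes unless $\pi$ entered before slot $s$. Summing with (H2) gives

$$\sum_{\pi\in\Pi_i}m_\pi\,\psi(s_\pi,H_\pi-h_\pi,s)\le A_i(s)+\sum_jP_{ji}\hat D_j(s).$$

Subtract $\hat D_i(s)$, and apply Lemma 1(b) to each history with

$$z=1-\rho(s_\pi,s)+\frac{2H_\pi}{\delta\tau(s_\pi)},\qquad b=\frac{2h_\pi}{\delta\tau(s_\pi)},\qquad \eta=\eta(s_\pi,s),\qquad h=h_\pi .$$

The result is

$$\hat Q_i(s)\ge\sum_{\pi\in\Pi_i}m_\pi h_\pi\Delta_\pi.\tag{7}$$

Now define $\omega_r\ge0$ by

$$\sum_{\pi\in\Pi_i:\ s_\pi=r}m_\pi\Delta_\pi=(1+\varepsilon)\,\omega_r\,v_i^*(r),$$

taking $\omega_r=0$ when $v_i^*(r)=0$. By (H1) and (5),

$$\sum_r\omega_r\le\frac{(1+\delta)^2}{(1-\delta)(1+5\delta)}\le1,$$

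where we used $\delta\le1/5$. Inequality (7) now reads

$$\hat Q_i(s)\ge\hat v_i(s)+\frac{1+\varepsilon}\theta\sum_r\omega_rx_i^*(r).$$

In particular, $\hat Q_i(s)\ge\hat v_i(s)\ge0$. By Assumption 1 and Jensen's inequality,

$$\hat v_i(s)\le(1+\varepsilon)\sum_r\omega_r\,y_i(x_i^*(r))\le(1+\varepsilon)\,y_i\Big(\sum_r\omega_rx_i^*(r)\Big)\le(1+\varepsilon)\,y_i(\theta\hat Q_i(s)).$$

This proves (6).

**Fourth, we show that the actual trajectory stays ahead.** Let $D_i(s)=\sum_{r=t_1}^{s-1}v_i(r)$ and $R_i=Q_i(t_1)-a_i(t_1)$. By (1), we have $R_i\ge0$, $\sum_iR_i\le q(t_1-1)$ and

$$Q_i(s)=R_i+A_i(s)+\sum_jP_{ji}D_j(s)-D_i(s).\tag{8}$$

We prove by induction on $s$ that $D_i(s)\ge\hat D_i(s)$ for all $i$. Both sides vanish at $t_1$. Assume the claim at $s<t$. If $s$ is bad, $\hat D$ does not change, so the claim persists. If $s$ is good, let $\xi=D_i(s)-\hat D_i(s)\ge0$. Then (8) gives $\hat Q_i(s)\le Q_i(s)+\xi$, and (6) gives

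$$\hat v_i(s)\le F_i(Q_i(s)+\xi)\le F_i(Q_i(s))+\xi\le v_i(s)+\xi .$$

This is the claim at $s+1$.

**Finally, we evaluate at time $t$.** Summing (8) over $i$ and using $D(t)\ge\hat D(t)$ gives

$$q(t)\le q(t_1-1)+\Big[\sum_iA_i(t)-\sum_{\pi\in\Pi}\mu_\pi\Big]+\sum_{\pi\in\Pi}\mu_\pi\big(1-\psi(s_\pi,H_\pi,t)\big).$$

The bracket is the fluid that entered during $[t_1,t]$ and is still in the offline buffers in slot $t$. It is therefore at most $q^*(t)$. Since $\rho(r,t)=1$, inequality (4) gives

$$1-\psi(s_\pi,H_\pi,t)=\chi\!\left(\frac{2H_\pi}{\delta\tau(s_\pi)}\right)\le\phi\!\left(\frac{H_\pi}{t-s_\pi}\right).$$

This proves (3). ∎

#### 5.2.4 The elastic problem

*Proof of Theorem 1.* Every slot is $\theta$-good, so (3) holds with $t_1=1$ for every $t$. Sum over $t$, and apply Lemma 1(c) and then (H3):

$$\mathrm{Lat}\le\mathrm{Lat}^*+\kappa\sum_\pi\mu_\pi\Big(\ell_\pi+\frac{c_\pi}\theta\Big)\le(1+\kappa)\,\mathrm{Lat}^*+\frac\kappa\theta\,\mathrm{Res}^*.$$

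The identity $\mathrm{Res}=\theta\,\mathrm{Lat}$ holds by the definition of the rule.

Under the additional hypotheses, every history has $\ell_\pi+c_\pi/\theta\le\bar H:=d(1+c/\theta)$. Moreover, the $\mu_\pi$ with a given last slot add up to at most $u$. Thus (3) gives $q(t)-q^*(t)\le u\sum_{L\ge1}\phi(\bar H/L)\le\kappa u\bar H$. ∎

**Remark 1.** The latency bound uses only that every slot is $\theta$-good. Hence any controller that keeps $\theta Q_i\le x_i\le C\theta Q_i$ satisfies it, with $\mathrm{Res}\le C\theta\,\mathrm{Lat}$. An operator can leave its allocation unchanged until its backlog moves by a constant factor.

The same observation lets us relax each assumption.

**Corollary 1 (no extra speed).** *Let Assumption 1 hold. Suppose that, for some $\varepsilon\in(0,1]$, we have $y_i(2x)\ge(1+\varepsilon)y_i(x)$ for all $i$ and $x$. Then BPS with $\theta=1$ and capacities $y_i$ has $\mathrm{Cost}\le4\kappa\,\mathrm{Cost}^*$. For $y_i(x)=b_ix^{1/\alpha_i}$ with $1\le\alpha_i\le\alpha$, the ratio is $O(\alpha\log(2\alpha))$.*

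*Proof.* Since $y_i(Q_i)\ge(1+\varepsilon)y_i(Q_i/2)$, every slot is $\frac12$-good. Therefore $\mathrm{Cost}=2\,\mathrm{Lat}\le2(1+\kappa)\mathrm{Lat}^*+4\kappa\,\mathrm{Res}^*\le4\kappa\,\mathrm{Cost}^*$. For power laws, take $\varepsilon=2^{1/\alpha}-1\ge(\ln2)/\alpha$. ∎

For the second relaxation, let operator $i$ use between $0$ and $n$ executors, each at a known price $p_i>0$. Its capacity $y_i$ is an unknown nondecreasing function on $\{0,\dots,n\}$ with $y_i(0)=0$. *Time-sharing* a slot means choosing a distribution for the number $X$ of executors. This costs $p_i\mathbb EX$ and provides capacity $\mathbb E\,y_i(X)$. Both sides may time-share.

**Corollary 2 (no concavity).** *In this setting, under Assumption 2, the rule*

$$\Pr(X\ge j)=\min\{1,\,Q_i(t)/(p_ij)\},\qquad j=1,\dots,n,$$

*has $\mathrm{Cost}\le(2+\ln n)(1+\kappa)\,\mathrm{Cost}^*$.*

*Proof.* The function $\bar y_i(x)=\max\{\mathbb E\,y_i(X'):p_i\mathbb EX'\le x\}$ satisfies Assumption 1, and every offline schedule is feasible for $\bar y_i$. By Markov's inequality, $X$ stochastically dominates every $X'$ with $p_i\mathbb EX'\le Q_i(t)$. Hence $\mathbb E\,y_i(X)\ge\bar y_i(Q_i(t))$, so every slot is 1-good for $\bar y$. It follows that $\mathrm{Lat}\le(1+\kappa)\mathrm{Cost}^*$. Finally, $p_i\mathbb EX\le(1+\ln n)Q_i(t)$. ∎

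#### 5.2.5 The budgeted problem

Under a budget, the effective gain is $B/q(t)$, so a backlog anywhere slows every operator. We handle this feedback by applying Lemma 2 at every level of the total backlog. Put

$$\Lambda=4(1+\delta^{-2}),\qquad K=128\,\kappa\Lambda=O\big(\varepsilon^{-3}\log(2/\varepsilon)\big).$$

These constants are large, and we have not optimized them.

**Theorem 2.** *Under Assumptions 1 and 2, for every linear dataflow, load and horizon, BPS with budget $B$ satisfies*

$$\mathrm{Lat}\le4(1+2\kappa)\,\mathrm{Lat}^*$$

*against every offline schedule with $\sum_ix_i^*(t)\le B/K$ in every slot.*

*Proof.* Let $N(\lambda)$ be the number of slots $t\le T$ with $q(t)>\lambda$, so that $\int_0^\infty N(\lambda)\,d\lambda=\mathrm{Lat}<\infty$. Fix $\lambda>0$ and put $\theta=B/(\Lambda\lambda)$. Every slot with $q(s)\le\Lambda\lambda$ is $\theta$-good, so there are at most $N(\Lambda\lambda)$ bad slots.

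First, we count the times at which Lemma 2 may not apply. Call $t$ *shadowed* if, for some $r<t$, the interval $[r,t)$ has more than $\delta^2$ times as many bad slots as good ones. Then $t-r$ is at most $1+\delta^{-2}=\Lambda/4$ times the number of bad slots in $[r,t)$.

Take the latest shadowed $t$ with such an $r$, and repeat with the latest shadowed slot not exceeding $r$. The resulting intervals $[r,t)$ are disjoint, and the intervals $(r,t]$ cover all shadowed slots. So at most $\frac\Lambda4N(\Lambda\lambda)$ slots are shadowed.

Second, split the set $\{t:q(t)>\lambda/4\}$ into maximal intervals $J$. Define

$$g(t)=q^*(t)+2\sum_{\pi:\ s_\pi<t}\mu_\pi\,\phi\!\left(\frac{\ell_\pi}{t-s_\pi}\right)\qquad(t\le T),$$

$$f_\lambda(t)=2\sum_{\pi\in\Pi(J):\ s_\pi<t}\mu_\pi\,\phi\!\left(\frac{c_\pi}{\theta(t-s_\pi)}\right)\qquad(t\in J).$$

The function $g$ does not depend on $\lambda$. By Lemma 1(c) and (H3),

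$$\sum_{t\le T}g(t)\le(1+2\kappa)\,\mathrm{Lat}^*,\qquad \sum_{t\in J}f_\lambda(t)\le\frac{2\kappa}\theta\cdot\frac BK\,|J|=\frac{\lambda|J|}{64}.$$

The intervals $J$ have total length $N(\lambda/4)$. Hence $f_\lambda(t)>\lambda/4$ in at most $N(\lambda/4)/16$ slots.

Third, let $t$ be an unshadowed slot with $q(t)>\lambda$, and let $t_1$ be the first slot of its interval $J$. Then $q(t_1-1)\le\lambda/4$. Lemma 2 and Lemma 1(a) give

$$\lambda<q(t)\le\lambda/4+g(t)+f_\lambda(t).$$

So either $g(t)>\lambda/2$ or $f_\lambda(t)>\lambda/4$. Combining the three counts,

$$N(\lambda)\le\frac\Lambda4N(\Lambda\lambda)+\frac1{16}N(\lambda/4)+\big|\{t\le T:g(t)>\lambda/2\}\big|.$$

Finally, integrate over $\lambda>0$:

$$\mathrm{Lat}\le\tfrac14\mathrm{Lat}+\tfrac14\mathrm{Lat}+2(1+2\kappa)\,\mathrm{Lat}^*.$$

Rearranging proves the theorem. ∎

**Remark 2.** Concavity gives $y_i(Kx)\le Ky_i(x)$, so speed can replace budget. Taking $\varepsilon=1$, BPS with an absolute constant speedup is $O(1)$-competitive for latency against schedules with the *same* budget.

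## 6 WORST-CASE EVALUATION

We now show that the extra speed and the exclusion of synchronizing joins are both needed for the elastic problem. A *synchronizing join* has several input buffers, and each unit of processing removes one tuple from every one of them. This corresponds to the minimum-type throughput function of [14]. All buffered tuples count toward $\mathrm{Lat}$.

In parts (a) and (c) below, the controller may be centralized and randomized, and it may know everything except the future load. Ratios refer to expected $\mathrm{Cost}$.

**Theorem 3.** *Let Assumption 2 hold. There are instances satisfying Assumption 1 that give the following lower bounds.*

*(a) On two operators, every online controller has ratio at least $1/(768\sqrt\varepsilon)$. Without extra speed, no online controller has a ratio bounded uniformly over such instances.*

*(b) On two operators, BPS with any gain $\theta$ has ratio at least $1/(320\,\varepsilon)$.*

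*(c) If one synchronizing join with $W+1$ inputs is allowed, every online controller has ratio at least $\sqrt W/1280$.*

*Proof.* For (a) and (b), let operator 1 feed operator 2, whose output leaves the network. Put $y_2(x)=\min\{x,1\}$, $n=\lceil1/\varepsilon\rceil$ and $T=n^2+n+1$. Load A consists of $n$ tuples entering operator 1 in slot 1. Load B adds one tuple at operator 2 in each slot from $n+2$ to $T$.

We use two estimates for load B.

- Suppose the controller processes at most $3n/4$ tuples at operator 1 in slots $1,\dots,n$. Then $q(n+2)\ge n/4$, and afterwards $q$ falls by at most $\varepsilon$ per slot. So $q\ge n/8$ for at least $n/(8\varepsilon)$ slots, and $\mathrm{Lat}\ge n^2/(64\varepsilon)$.
- Suppose $y_1(G)\ge1$. An offline schedule can process one tuple per slot at operator 1 in slots $1,\dots,n$, and at operator 2 in slots $2,\dots,T$. Its cost is at most $nG+n^2+2(T-1)\le nG+5n^2$.

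For (a), take $G=n/\sqrt\varepsilon$ and

$$y_1(x)=\min\{x,\ \tfrac14+x/G,\ 1\}.\tag{9}$$

On load A, processing at rate $1/4$ costs at most $4n^2+3n\le7n^2$. Let $Z$ be the resource that the controller spends at operator 1 in slots $1,\dots,n$. Its distribution is the same under both loads.

If $Z>nG/8$ with probability at least $1/2$, the ratio on load A is at least $1/(112\sqrt\varepsilon)$. Otherwise, with probability at least $1/2$, operator 1 processes at most $2(n/4+Z/G)\le3n/4$ tuples in those slots. The ratio on load B is then at least

$$\frac12\cdot\frac{n^2/(64\varepsilon)}{6n^2/\sqrt\varepsilon}=\frac1{768\sqrt\varepsilon}.$$

Only upper bounds on online service were used. A controller without extra speed is therefore subject to this bound for every $\varepsilon$.

For (b), take $G=4\theta n$ and $y_1(x)=x/G$. BPS processes at most $2\theta n/G=1/2$ tuple per slot at operator 1. On load B, its cost is therefore at least $(1+\theta)n^2/(64\varepsilon)$. The offline cost is at most $5(1+\theta)n^2$.

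For (c), take $n=W$, $T=4n+1$ and $G=n\sqrt W$, with $y_1$ as in (9). Operator 1 receives $n$ tuples in slot 1 and feeds one input of a join with capacity $y_2(x)=x$. Each of the other $W$ inputs receives $n$ tuples, either all in slot $n+1$ (early) or all in slot $4n+1$ (late).

An offline schedule runs operator 1 at rate 1 in the early case, for a total cost of at most $nG+4n^2\le5n^2\sqrt W$. It runs operator 1 at rate $1/4$ in the late case, for a total cost of at most $8n^2$.

Define $Z$ as before. If $Z>nG/8$ with probability at least $1/2$, the ratio in the late case is at least $\sqrt W/128$. Otherwise, with probability at least $1/2$, operator 1 still holds at least $n/4$ tuples in slot $n+1$. It processes at most 2 per slot, so it holds at least $n/8$ for at least $n/16$ slots from then on. In the early case, each of the other $W$ buffers holds at least $n/8$ tuples throughout these slots. Thus $\mathrm{Lat}\ge Wn^2/128$ on this event, and the ratio is at least $\sqrt W/1280$. ∎

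## 7 CONCLUSION

On fluid dataflows with linear routing, concave capacities and free reconfiguration, an operator's own backlog is enough information to scale it competitively. With $1+\varepsilon$ speed, BPS is within $O(\varepsilon^{-1}\log(2/\varepsilon))$ of the clairvoyant optimum for every load and every such network. A corresponding latency guarantee holds under a hard budget, against schedules whose budget is smaller by a factor depending only on $\varepsilon$. We have not determined whether the logarithm is necessary or how small that budget factor can be. Charges for reconfiguration and indivisible tuples with random service times also remain open.
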